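# Rates of Convergence for the Control of the False Discovery Rate under Dependence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Farcomeni (2007) showed that the plug-in procedure with known proportion of false nulls has false discovery rate $\alpha+o(1)$ under weak dependence. We bound the error term for every number $m$ of tests. We assume that null $p$-values are uniform and, as the earlier proof does, that the mean distribution function of the $p$-values crosses the rejection line transversally at a positive point. If each test depends on at most $D$ tests, the error is $O(D/m)$. Under absolute regularity it is at most a constant times $\min_L\{L/m+\beta(L)\}$. For $\alpha\le1/4$ both orders are attained, at every mixing rate, by sequences that need not be stationary. Under strong mixing with coefficients $O(k^{-\gamma})$, $\gamma>1$, we obtain $O(m^{-(2\gamma+1)/(2\gamma+4)}\log m)$, which we do not claim to be optimal. The first two bounds also limit the excess over $\alpha$ when Storey's estimator is plugged in.

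*Key words:* absolute regularity, false discovery rate, local dependence, multiple testing, rate of convergence, strong mixing

## 1. Introduction and motivation

For independent tests, the false discovery rate (FDR) of the procedure of Benjamini & Hochberg (1995) is known exactly. In practice the procedure is run on time series, images and gene expression profiles, where neighbouring tests are dependent. One would like to know how much of that exactness survives.

The main theorem of Farcomeni (2007) gives a qualitative answer. Suppose the $p$-values form a stationary sequence that is strongly mixing, associated or Gaussian, with dependence that decays fast enough. Then the plug-in procedure with the true proportion of false nulls has FDR $\alpha+o(1)$. The proof goes through a central limit theorem for the false discovery proportion (FDP), a route that can at best locate the FDR to within $o(m^{-1/2})$.

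We show that the error is usually far smaller. Table 1 lists the rates. They require uniform null $p$-values and a transversal crossing of the rejection line (condition C in section 3), which the earlier proof also uses.

**Table 1.** *Order of the difference between the FDR and $\alpha$. Lower bounds are worst cases over sequences that need not be stationary, for $\alpha\le1/4$*

| Dependence | Upper bound | Lower bound |
|---|---|---|
| Neighbourhoods of size $D\ge2$ | $D/m$ | $D/m$ |
| $\beta(k)$ decays geometrically | $(\log m)/m$ | $(\log m)/m$ |
| $\beta(k)=O(k^{-\gamma})$, $\gamma>0$ | $m^{-\gamma/(\gamma+1)}$ | $m^{-\gamma/(\gamma+1)}$ |
| $\alpha(k)=O(k^{-\gamma})$, $\gamma>1$ | $m^{-(2\gamma+1)/(2\gamma+4)}\log m$ | $m^{-\gamma/(\gamma+1)}$ |

The first three upper bounds come from one finite-sample inequality with an explicit constant. It needs neither stationarity nor an ordering of the tests, so it also covers lattices, a case that Farcomeni (2007) examined by simulation. The last row turns the $o(1)$ into $o(m^{-7/10})$ under condition 2 of that paper. We do not treat its association and Gaussian conditions, except when the sequence is also mixing.

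Section 1.1 fixes the notation and reviews earlier work. Section 2 introduces the dependence coefficients. Section 3 gives the upper and lower bounds, and section 4 allows the proportion of false nulls to be estimated. The theorems are proved in the appendices.

### 1.1. Background

Let $p_1,\dots,p_m$ be $p$-values, and let $H_i$ be the indicator that the $i$th null hypothesis is false. The $H_i$ may be fixed or random. Put $\pi_i=P(H_i=0)$ and $1-a=m^{-1}\sum_i\pi_i$. We assume throughout that
$$P(H_i=0,\ p_i\le t)=\pi_it,\qquad 0\le t\le1.$$
Write $F_i(t)=P(p_i\le t)$, $G=m^{-1}\sum_iF_i$, and
$$\hat G(t)=\frac1m\sum_i1_{\{p_i\le t\}},\qquad \Lambda_0(t)=\frac1m\sum_i(1-H_i)1_{\{p_i\le t\}}.$$
The FDP at cut-off $t$ is $\Gamma(t)=\Lambda_0(t)/\hat G(t)$, with $0/0=0$.

The Benjamini–Hochberg (BH) procedure at level $q\in(0,1)$ rejects the hypotheses with $p_i\le T_q$, where
$$T_q=\max\{t\in[0,1]:q\hat G(t)\ge t\}.$$
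We write $\mathrm{FDR}(q)=E\,\Gamma(T_q)$. By maximality $q\hat G(T_q)=T_q$, so
$$\Gamma(T_q)=q\Lambda_0(T_q)/T_q\quad\text{when }T_q>0.\tag{1}$$
Under independence $\mathrm{FDR}(q)=(1-a)q$. The plug-in procedure with known $a$ (Genovese & Wasserman, 2004) is the case $q=\alpha/(1-a)$, for which this value is $\alpha$.

#### 1.1.1. Dependent test statistics

One line of work gives bounds valid for every $m$. Benjamini & Yekutieli (2001) prove $\mathrm{FDR}(q)\le(1-a)q$ under positive regression dependence. Without a sign condition this inequality can fail, even for Gaussian tests (Dobriban, 2026; Lei, 2026). Nguyen & Fithian (2025) bound the inflation under a dependency graph, and Shang & Guo (2026) bound it under slowly decaying Gaussian correlations. These two bounds hold for all alternatives, but their inflation factors do not tend to one. Ghosh & Sarkar (2026) give finite-sample bounds for two-sided Gaussian tests in terms of the covariance matrix.

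A second line is asymptotic. Storey *et al.* (2004) obtain asymptotic control from convergence of the empirical distribution functions, when the limiting cut-off is positive. Gontscharuk & Finner (2013) show that this last requirement cannot be dropped. Central limit theorems for the FDP are given by Farcomeni (2007), Wu (2008), Delattre & Roquain (2016) and Kluger & Owen (2024). Wu (2008) adds Bahadur-type expansions, with remainders bounded in probability. Clarke & Hall (2009) study the clustering of false rejections, and Sun (2026) studies the limiting FDR in factor models. To our knowledge, none of these works gives the order of the FDR error under mixing or local dependence.

Several of our tools are borrowed. Leave-one-out arguments for the BH procedure appear in Benjamini & Yekutieli (2001) and Ferreira & Zwinderman (2006). Removing a whole neighbourhood is standard in Stein's method (Chen & Shao, 2004), and Nguyen & Fithian (2025) apply it to the BH procedure. The new step is lemma 2, a recursion showing that the BH cut-off is stable in mean under small perturbations.

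## 2. Assumptions on the dependence

### 2.1. Local dependence

For each $i$, choose a set $\mathcal N_i\subset\{1,\dots,m\}$ that contains $i$ and has at most $D$ elements. Let $\mathcal F_i=\sigma(p_j:j\notin\mathcal N_i)$.

**Definition 1 (Residual dependence)**
*Let*
$$b_i=E\sup_A|P(A\mid\mathcal F_i)-P(A)|,\qquad b=\frac1m\sum_ib_i,$$
*where $A$ ranges over the events $\{p_i\le t\}$ and $\{H_i=0,\ p_i\le t\}$, $t\in[0,1]$.*

Conditional probabilities are taken in their regular versions. The coefficient $b_i$ is a two-sided analogue of one introduced by Dedecker & Prieur (2005). It vanishes when $(H_i,p_i)$ is independent of the $p$-values outside $\mathcal N_i$. Nothing is assumed about the dependence inside a neighbourhood.

We use the definition in the following form. If $S\in[0,1]$ and $W\in[-w,w]$ are $\mathcal F_i$-measurable, then
$$\big|E[W(1_{\{p_i\le S\}}-F_i(S))]\big|\le wb_i,\qquad \big|E[W(1_{\{H_i=0,\,p_i\le S\}}-\pi_iS)]\big|\le wb_i.\tag{2}$$

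### 2.2. Mixing

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between the joint law and the product of the marginal laws. Then $\alpha(\mathcal A,\mathcal B)\le\beta(\mathcal A,\mathcal B)$.

**Definition 2 (Mixing coefficients)**
*With $\mathcal M_i^j=\sigma\{(H_l,p_l):i\le l\le j\}$, the strong mixing and absolute regularity coefficients are*
$$\alpha(k)=\max_j\alpha(\mathcal M_1^j,\mathcal M_{j+k}^m),\qquad \beta(k)=\max_j\beta(\mathcal M_1^j,\mathcal M_{j+k}^m).$$
*Both are zero for $k\ge m$.*

The labels $H_i$ are included, as they are in the proof of lemma 2 of Farcomeni (2007).

**Proposition 1**
*(i) If $\mathcal N_i=\{j:|j-i|<L\}$, then $b_i\le3\beta(L)$.*

*(ii) For any neighbourhoods, $b_i\le C\alpha_i\log(1/\alpha_i)$, where $\alpha_i=\alpha(\sigma(H_i,p_i),\mathcal F_i)$ and $C$ is an absolute constant.*

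*Proof.* (i) Consider the past $(p_j)_{j\le i-L}$, the pair $(H_i,p_i)$ and the future $(p_j)_{j\ge i+L}$. Their joint law is within $2\beta(L)$ of the product of the three marginals. The joint law of past and future is within $\beta(L)$ of the product of its marginals. Hence $\beta(\sigma(H_i,p_i),\mathcal F_i)\le3\beta(L)$. This coefficient equals the expected supremum in definition 1 taken over all events determined by $(H_i,p_i)$, so it dominates $b_i$.

(ii) Take either family of events in definition 1. A randomized probability transform writes its members as $\{U\le x\}$, where $U$ is uniform and is a function of $(H_i,p_i)$ and an independent variable. Put $\nu(I)=P(U\in I\mid\mathcal F_i)-|I|$. Then $E|\nu(I)|\le2\alpha_i$ for every Borel set $I$.

Let $I$ run over the dyadic intervals of one generation, and let $\varepsilon_I$ be independent random signs. By Khintchine's inequality,
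$$E\max_I|\nu(I)|\le E\Big(\sum_I\nu(I)^2\Big)^{1/2}\le\sqrt3\,E\Big|\sum_I\varepsilon_I\nu(I)\Big|\le7\alpha_i.$$
Binary expansion to $J$ digits and monotonicity give $E\sup_x|\nu([0,x])|\le7J\alpha_i+2^{-J}$. Take $J=\lceil\log_2(1/\alpha_i)\rceil$, or let $J\to\infty$ if $\alpha_i=0$, and add the two families. ∎

## 3. Control of the FDR under dependence

We need one assumption on the marginal distributions.

**Condition C.** *There are $0<t_0<t_1\le1$ and $\eta\in(0,1)$ such that*

1. *$qG(t_0)\ge(1+\eta)t_0$;*
2. *$q\{G(t)-G(s)\}\le(1-\eta)(t-s)$ for $t_0\le s<t\le t_1$;*
3. *$qG(t)\le(1-\eta)t$ for $t_1\le t\le1$.*

We write $r=t_0/q$. It is a lower bound for the proportion of rejections in the population version of the procedure.

Condition C holds when $G$ is concave and $\lim_{t\downarrow0}G(t)/t>1/q$: take $t_1=1$ and $t_0$ slightly below the positive root of $qG(t)=t$. It also holds when $Q(t)=(1-a)t/G(t)$ is increasing and takes the value $(1-a)q$ at a positive point, near which it has a continuous positive derivative. This is the situation in the proof of Farcomeni (2007, appendix A), which chooses $0<\delta<Q^{-1}(\alpha)$ and divides by $Q'(Q^{-1}(\alpha))$.

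**Theorem 1**
*Under condition C, for every $m$ and every choice of neighbourhoods,*
$$\big|\mathrm{FDR}(q)-(1-a)q\big|\le\frac{17}{\eta^3r}\Big(\frac Dm+b\Big).\tag{3}$$
*In particular, if $q=\alpha/(1-a)$, the FDR of the plug-in procedure differs from $\alpha$ by at most this amount.*

The proof is in appendix A. All quantities in (3) may change with $m$, so sparse signals, with $r\to0$, are allowed. For $b=0$ and fixed $\eta$, the bound is of the order of the neighbourhood size divided by $mr$, the lower bound on the number of discoveries.

**Corollary 1**
*Assume condition C.*

*(i) For a sequence of tests,*
$$\big|\mathrm{FDR}(q)-(1-a)q\big|\le\frac{51}{\eta^3r}\min_{1\le L\le m}\Big\{\frac Lm+\beta(L)\Big\}.$$

*(ii) Suppose the tests are indexed by $m$ points of $\mathbb Z^k$. Let $\alpha^*(L)$ be the largest strong mixing coefficient between a single pair $(H_i,p_i)$ and $\{p_j:\|j-i\|_\infty\ge L\}$. Then, for every $L\ge1$ and an absolute constant $C$,*
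$$\big|\mathrm{FDR}(q)-(1-a)q\big|\le\frac C{\eta^3r}\Big\{\frac{(2L)^k}m+\alpha^*(L)\log\frac1{\alpha^*(L)}\Big\}.$$

*Proof.* Combine theorem 1 with proposition 1. ∎

Taking $L$ of order $\log m$ or $m^{1/(\gamma+1)}$ in part (i) gives the second and third rows of Table 1. The coefficients need not be summable. The coefficient in part (ii) is of the type used for random fields by Bolthausen (1982).

### 3.1. Strong mixing

The coefficient $\alpha(L)$ compares the past with the future. It does not control the dependence of one test on both sides at once, so theorem 1 does not apply directly. A different argument, given in appendix B, yields the following.

**Theorem 2**
*Assume condition C and $\sum_{k\ge1}\alpha(k)\le v$. There is a constant $C$, depending only on $t_0$, $\eta$ and $v$, such that for $m\ge2$ and $1\le L\le\sqrt m$,*
$$\big|\mathrm{FDR}(q)-(1-a)q\big|\le C\log m\,\Big\{\frac Lm+\frac{\sqrt m}L\,\alpha(L)\Big\}.$$

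The summability assumption is condition 4 of Farcomeni (2007), without stationarity. If $\alpha(k)=O(k^{-\gamma})$ with $\gamma>1$, the choice $L=\lfloor m^{3/(2\gamma+4)}\rfloor$ gives the last row of Table 1. Its exponent exceeds $1/2$ and tends to one as $\gamma$ grows. Condition 2 of that paper corresponds to $\gamma>3$, and the error is then $o(m^{-7/10})$. Geometric decay gives $O(m^{-1}\log^2m)$.

### 3.2. Lower bounds

**Theorem 3**
*Let $0<\alpha\le1/4$ and $q=2\alpha$. All models below have $a=1/2$ and satisfy condition C with $\eta=r=1/4$.*

*(i) Let $m$ be even and $1\le L\le m/2$. There is a model made of independent blocks of at most $2L$ consecutive tests, with $\beta(k)\le L/m$ for all $k\ge2$, such that*
$$\mathrm{FDR}(q)\ge\alpha+\frac{\alpha L}{4m}.$$

*(ii) Let $B$ be non-negative and non-increasing, with $B(1)=1$. For every even $m$ there is a model with $\beta(k)\le B(k)$ for all $k$ such that*
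$$\mathrm{FDR}(q)\ge\alpha+\frac\alpha{20}\min_{1\le L\le m}\Big\{\frac Lm+B(L)\Big\}.$$

*(iii) There is a single stationary, 1-dependent sequence for which $\liminf_m m\{\mathrm{FDR}(q)-\alpha\}\ge\alpha/8$.*

The proof is in appendix C. It follows that corollary 1(i) is optimal up to a constant at every mixing rate. The order $1/m$ cannot be improved even for stationary, finitely dependent sequences.

Two questions remain open. For strong mixing there is a gap between the bounds: as $\gamma\downarrow3$, the exponents approach $7/10$ and $3/4$. Also, the models in (i) and (ii) are not stationary, so stationarity might allow better rates when the range of dependence is infinite.

### 3.3. Applications

Consider a time-course experiment with $n$ independent genes, each tested at $D$ time points. Let $\mathcal N_i$ consist of the tests on the same gene as test $i$. Then $b=0$ and $m=nD$. Under condition C, the FDR is within $17/(\eta^3rn)$ of $(1-a)q$. This holds for any number of time points and any dependence within a gene, including negative correlation and a shared variance estimate.

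If $(H_i,p_i)$ is a function of a stationary, geometrically ergodic Markov chain, then $\beta(k)$ decays geometrically (Doukhan, 1994). Under condition C the error is then $O(m^{-1}\log m)$.

These statements concern the mean of the FDP. The FDP itself still fluctuates, typically on the scale $m^{-1/2}$.

## 4. Estimating the proportion of false nulls

Fix $\lambda\in(0,1)$. The estimator of Storey (2002) and its mean are
$$\hat a=\frac{\hat G(\lambda)-\lambda}{1-\lambda},\qquad a_0=\frac{G(\lambda)-\lambda}{1-\lambda}.$$
Since $1-G(\lambda)\ge(1-a)(1-\lambda)$, we have $a_0\le a$. The plug-in cut-off is
$$T_{\rm PI}=\max\{t\in[0,1]:\alpha\hat G(t)\ge(1-\hat a)t\}.$$

**Theorem 4**
*Suppose that $q=\alpha/(1-a_0)$ lies in $(0,1)$ and that condition C holds at this level. There is a constant $C$, depending only on $\alpha$, $\lambda$, $t_0$ and $\eta$, such that*
$$\Big|E\,\Gamma(T_{\rm PI})-\alpha\,\frac{1-a}{1-a_0}\Big|\le C\Big(\frac Dm+b\Big).$$

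The proof is in appendix D. In particular, the FDR is at most $\alpha+C(D/m+b)$. By proposition 1, the rates of corollary 1 carry over to the procedure with estimated $a$.

## Appendix A

### Proof of theorem 1

Put $d=D/m$ and $\hat G_i(t)=m^{-1}\sum_{j\notin\mathcal N_i}1_{\{p_j\le t\}}$. Then $\hat G_i$ is $\mathcal F_i$-measurable, and $\hat G-d\le\hat G_i\le\hat G$.

**Lemma 1**
*Fix $t$ and $\delta>0$, and let $X=\hat G(t)-G(t)$. Then*
$$E\min(X^2/\delta,\,|X|)\le G(t)d/\delta+b.$$
*In particular, $P(|X|\ge\delta)\le G(t)d/\delta^2+b/\delta$ and $EX^2\le d+b$.*

*Proof.* Let $\psi(x)=\max\{-1,\min(1,x/\delta)\}$. The left side equals
$$E[X\psi(X)]=\frac1m\sum_iE[(1_{\{p_i\le t\}}-F_i(t))\psi(X)].$$
Put $X_i=\hat G_i(t)-G(t)$, so that $0\le\psi(X)-\psi(X_i)\le d/\delta$. The $i$th expectation exceeds its version with $\psi(X_i)$ by at most $F_i(t)d/\delta$. That version is at most $b_i$, by (2). The two consequences follow from Markov's inequality and from the choice $\delta=1$. ∎

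For real $u$, define the perturbed cut-off
$$T(u)=\max\{t\in[t_0,t_1]:\hat G(t)+u\ge t/q\},$$
with $T(u)=t_0$ if the set is empty. The maximum exists because $\hat G$ is upper semicontinuous. Define $T_i(u)$ in the same way from $\hat G_i$. Both are non-decreasing in $u$, the variable $T_i(u)$ is $\mathcal F_i$-measurable, and
$$T(u-d)\le T_i(u)\le T(u).\tag{4}$$

**Lemma 2**
*Let $\phi(u)=E\{T(u)-T(-u)\}$. Then $\phi(d)\le2q(d/\eta^2+b/\eta)$.*

*Proof.* Fix $u>0$. We first show that
$$T(u)-T(-u)\le2qu+q\{\hat G(T(u))-\hat G(T(-u))\}.\tag{5}$$
This is clear if the two cut-offs coincide. Otherwise $T(u)>t_0$, so $T(u)/q\le\hat G(T(u))+u$. Also $T(-u)<t_1$, so maximality and right continuity give $T(-u)/q\ge\hat G(T(-u))-u$. Subtracting proves (5).

By (4), for every $i$,
$$(T(-u),T(u)]\subset(T_i(-u),T_i(u+d)]\subset(T(-u-d),T(u+d)].$$
The middle interval has $\mathcal F_i$-measurable endpoints. Using the first inclusion, then (2), and then the second inclusion, we obtain
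$$
\begin{aligned}
E\{\hat G(T(u))-\hat G(T(-u))\}&\le\frac1m\sum_iP\{T_i(-u)<p_i\le T_i(u+d)\}\\
&\le\frac1m\sum_iE\{F_i(T_i(u+d))-F_i(T_i(-u))\}+2b\\
&\le E\{G(T(u+d))-G(T(-u-d))\}+2b.
\end{aligned}
$$
By part 2 of condition C, the last expectation is at most $(1-\eta)\phi(u+d)/q$. With (5), this gives
$$\phi(u)\le2q(u+b)+(1-\eta)\phi(u+d).$$
Since $\phi\le1$, iteration from $u=d$ yields
$$\phi(d)\le2q\sum_{k\ge0}(1-\eta)^k\{(k+1)d+b\}=2q(d/\eta^2+b/\eta).\qquad∎$$

*The main term.* Let $T=T(0)$, $T_i^-=T_i(0)$ and $T_i^+=T_i(d)$. By (4),
$$T(-d)\le T_i^-\le T\le T_i^+\le T(d).$$
Therefore
$$\frac{1_{\{H_i=0,\,p_i\le T_i^-\}}}{T_i^+}\le\frac{1_{\{H_i=0,\,p_i\le T\}}}T\le\frac{1_{\{H_i=0,\,p_i\le T_i^+\}}}{T_i^-}.$$
By (2), the means of the outer terms are within $b_i/t_0$ of $\pi_iE(T_i^-/T_i^+)$ and $\pi_iE(T_i^+/T_i^-)$, respectively. Both ratios are within $\{T(d)-T(-d)\}/t_0$ of one. Averaging over $i$ and applying lemma 2,
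$$\Big|E\,\frac{q\Lambda_0(T)}T-(1-a)q\Big|\le\frac{(1-a)q\,\phi(d)+qb}{t_0}\le\frac{2d+3b}{\eta^2r}.\tag{6}$$

*The exceptional event.* Let $\mathcal E$ be the event that $q\hat G(t_0)<t_0$, or that $q\hat G(t)\ge t$ for some $t\in[t_1,1]$.

For the first possibility, apply lemma 1 with $\delta=G(t_0)-r\ge\eta r$. The probability is at most $(2d/\eta^2+b/\eta)/r$.

For the second, let $s_k=\min\{1,t_1(1+\eta/2)^k\}$, stopping at the first $k\ge1$ with $s_k=1$. If $q\hat G(t)\ge t$ for some $t\in[s_{k-1},s_k]$, then $q\hat G(s_k)\ge(1-\eta/2)s_k$. By part 3 of condition C, this implies $\hat G(s_k)-G(s_k)\ge\eta s_k/(2q)$. By lemma 1, that event has probability at most $(4d/\eta^2+2b/\eta)q/s_k$. Since $\sum_{k\ge1}q/s_k\le3/(\eta r)$, we conclude that
$$P(\mathcal E)\le\frac{14d+7b}{\eta^3r}.\tag{7}$$

Outside $\mathcal E$ we have $T_q=T$, and (1) gives $\Gamma(T_q)=q\Lambda_0(T)/T$. Moreover, $q\hat G(T)\le T$ whenever $T<t_1$. Hence
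$$\big|\Gamma(T_q)-q\Lambda_0(T)/T\big|\le1_{\mathcal E}+\big(q\hat G(t_1)/t_1-1\big)_+.$$
By lemma 1 with $\delta=\eta t_1/q$, the last term has mean at most $(d/\eta+b)/r$. Adding this to (6) and (7) gives the bound $(17d+11b)/(\eta^3r)$, which implies (3). ∎

## Appendix B

### Proof of theorem 2

Here $C$ denotes constants that depend only on $t_0$, $\eta$ and $v$; note that $t_0\le q<1$. We may assume that $m$ is large.

We use two standard facts (Rio, 2017, chapters 1 and 5).

- If $X$ and $X'$ are complex variables bounded by one in modulus, then $|E(XX')-EX\,EX'|\le16\,\alpha(\sigma(X),\sigma(X'))$.
- Let $X$ take values in $[0,l]$ and let $\mathcal A$ be a $\sigma$-field. There is a copy $X^*$ of $X$, independent of $\mathcal A$, with $E|X-X^*|\le2l\,\alpha(\mathcal A,\sigma(X))$. It is determined by $\mathcal A$, $X$ and an auxiliary independent uniform variable.

**Lemma 3**
*Let $X_i\in\{0,1\}$ be a function of $p_i$. Put $\bar X=m^{-1}\sum_iX_i$ and $w=\min(1+2v,\,L\,E\bar X)$. For $x>0$,*
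$$E(|\bar X-E\bar X|-x)_+\le2\alpha(L)+4\exp\{-mx^2/(8w+2Lx)\}.$$

*Proof.* Cut the indices into consecutive blocks of length $L$, the last one possibly shorter. Apply the coupling successively to the sums over odd blocks, and separately to the sums over even blocks. This makes each family independent and changes $\bar X$ by at most $2\alpha(L)$ in mean.

The variances of the block sums add up to at most $mw$, and each block sum lies in $[0,L]$. After centring and division by $m$, the total of each family is bounded by one. Apply Bernstein's inequality to each total at level $x/2$. ∎

*Discretization.* Write $T=T_q$ and
$$\Delta(t)=q\hat G(t)-t,\quad e=E\Delta,\quad Z=\Delta-e,\quad Y(t)=\frac{q\Lambda_0(t)}t-(1-a)q.$$
Then $EY(t)=0$, $\Delta(T)=0$, and $\Delta<0$ on $(T,1]$. For $t,t'\ge t_0$,
$$|Y(t)-Y(t')|\le C\{|\hat G(t)-\hat G(t')|+|t-t'|\}.\tag{8}$$

By condition C, the function $e$ has a unique zero $t^*$ in $[t_0,1]$. It lies in $[t_0,t_1]$, at distance at least $\eta t_0$ from both endpoints. Moreover, $e(t)\ge\eta(t^*-t)$ on $[t_0,t^*]$ and $e(t)\le-\eta(t-t^*)$ on $[t^*,1]$.

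For a large constant $A$, set
$$h=\frac{AL\log m}m,\qquad n=\Big\lceil\frac Ah\sqrt{\frac{\log m}m}\,\Big\rceil,\qquad s=nh.$$
Then $n\le3\sqrt m/L$. For large $m$, the points $u_k=t^*+kh$, $|k|\le n$, lie in $[t_0,t_1]$.

Let $\mathcal X$ consist of $t_0$, $1$, and those points $t^*\pm s(1+\eta/2)^j$, $j\ge0$, that lie in $[t_0,1]$. It has at most $C\log m$ elements. Define
$$\Xi=\sum_{k=-n}^{n-1}\Big(Z(u_{k+1})-Z(u_k)-\frac{\eta h}2\Big)_+,\qquad\Omega=\sum_{x\in\mathcal X}\Big(|Z(x)|-\frac{\eta|x-t^*|}4\Big)_+.$$
Apply lemma 3 to each term, using $w\le Lh/q$ for $\Xi$ and $w\le1+2v$ for $\Omega$. If $A$ is large enough,
$$E\Xi+E\Omega\le C(n+\log m)\{\alpha(L)+m^{-2}\}.\tag{9}$$

Part 2 of condition C gives
$$\Delta(u_k)-\Delta(u_j)\le\Xi-\eta(u_k-u_j)/2\qquad(j<k).\tag{10}$$
Put $w_k=\hat G(u_{k+1})-\hat G(u_k)+h$. By (10), the sum of the $w_k$ over consecutive cells of total length $l$ is at most $C(l+\Xi)$. By (8), $Y$ varies by at most $Cw_k$ on $[u_k,u_{k+1}]$.

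*Step 1: a proxy for the FDP.* Let
$$\tilde Y=Y(u_{-n})+\sum_{k=-n}^{n-1}\{Y(u_{k+1})-Y(u_k)\}1_{\{\Delta(u_k)\ge0\}}.$$
We claim that
$$|\Gamma(T)-(1-a)q-\tilde Y|\le C(h+\Xi+\Omega).\tag{11}$$

Suppose first that $|T-t^*|<s$, say $u_j\le T<u_{j+1}$. Then $\Gamma(T)-(1-a)q=Y(T)$. We have $\Delta(u_k)<0$ for $k>j$, and $\Delta(u_{j+1})\ge-h$. By (10), $\Delta(u_k)\ge0$ whenever $u_{j+1}-u_k\ge2(h+\Xi)/\eta$. So $\tilde Y$ and $Y(T)$ differ only through consecutive cells of total length at most $C(h+\Xi)$. This gives (11).

Suppose next that $|T-t^*|\ge s$. Let $x$ be the smallest point of $\mathcal X$ with $x\ge T$.

- If $T>t^*$, then $\Delta(x)\ge T-x\ge-\eta(x-t^*)/2$. Hence $Z(x)\ge\eta(x-t^*)/2$.
- If $T<t^*$, then $\Delta(x)\le0$. Hence $-Z(x)\ge\eta(t^*-x)$, and also $t^*-T\le C(t^*-x)$.

In both cases $s\le|T-t^*|\le C\Omega$.

Now $|\tilde Y-Y(u_{-n})|\le C(s+\Xi)$. If $T\ge t_0$, then (8) and $q\hat G(T)=T$ give
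$$|Y(T)-Y(u_{-n})|\le C\{|T-t^*|+|Z(u_{-n})|\}\le C\Omega,$$
because $u_{-n}\in\mathcal X$. If $T<t_0$, then $\Omega\ge1/C$, while $\Gamma(T)$ and $Y(u_{-n})$ are bounded. This proves (11).

*Step 2: the mean of the proxy.* Write $Y(u_{k+1})-Y(u_k)=m^{-1}\sum_i\zeta_{ik}$, where
$$\zeta_{ik}=q(1-H_i)\Big(\frac{1_{\{p_i\le u_{k+1}\}}}{u_{k+1}}-\frac{1_{\{p_i\le u_k\}}}{u_k}\Big).$$
Then $E\zeta_{ik}=0$, $|\zeta_{ik}|\le C$ and $m^{-1}\sum_i|\zeta_{ik}|\le Cw_k$.

Let $\Delta_i$ be $\Delta$ with the terms $|j-i|<L$ removed from $\hat G$. In $\tilde Y$, replace the indicator that multiplies $\zeta_{ik}$ by $1_{\{\Delta_i(u_k)\ge0\}}$. An indicator can change only if $0\le\Delta(u_k)<2h$. By (10), all such $u_k$ lie in an interval of length $C(h+\Xi)$. The replacement therefore changes $\tilde Y$ by at most $C(h+\Xi)$.

Let $N$ and $N'$ count the $p$-values at most $u_k$ with index at most $i-L$ and at least $i+L$, respectively. The new indicator says that $N+N'$ lies in a fixed subinterval of $\{0,\dots,m\}$. Its discrete Fourier expansion modulo $m+1$ is
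$$\sum_\omega c_\omega\,\omega^N\omega^{N'},\qquad\sum_\omega|c_\omega|\le C\log m,$$
where $\omega$ runs over the $(m+1)$th roots of unity.

Apply the covariance inequality first to $\omega^N$ and $\zeta_{ik}\omega^{N'}$, and then to $\zeta_{ik}$ and $\omega^{N'}$. Since $E\zeta_{ik}=0$, this gives $|E(\omega^N\zeta_{ik}\omega^{N'})|\le C\alpha(L)$. As $EY(u_{-n})=0$, we obtain
$$|E\tilde Y|\le C\{h+E\Xi+n\,\alpha(L)\log m\}.$$
Together with (9), (11) and $n\le3\sqrt m/L$, this proves the theorem. ∎

## Appendix C

### Proof of theorem 3

All models below have $G(t)=(t+1-c)/2$ on $[0,1)$, with $c=q/2$ or $c=q/4$. Since $q\le1/2$, condition C holds with $t_0=q/4$, $t_1=q$ and $\eta=1/4$.

*(i)* Let $n=m/2$, $\delta=qL/m$ and $J=(\alpha,\alpha+\delta]$. Split $1,\dots,n$ into $\lfloor n/L\rfloor$ consecutive groups of size $L$ and a remainder. Declare each group active with probability $\delta$, independently.

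Given these choices, draw $U_1,\dots,U_n$ independently. They are uniform on $J$ in active groups, uniform on $(0,1)\setminus J$ in inactive groups, and uniform on $(0,1)$ in the remainder. Each $U_j$ is then marginally uniform.

Hypothesis $2j-1$ is true, with $p_{2j-1}=U_j$. Hypothesis $2j$ is false, with $p_{2j}=0$ if $U_j>\alpha$ and $p_{2j}=1$ otherwise.

Different groups are independent. A lag $k\ge2$ never splits a pair, so only the group that meets both sides contributes to $\beta(k)$. The joint law of its two parts has the form $(1-\delta)P_0\otimes P_0'+\delta P_1\otimes P_1'$. This differs from the product of its marginals by $\delta(1-\delta)(P_0-P_1)\otimes(P_0'-P_1')$. Hence $\beta(k)\le2\delta\le L/m$.

Each pair has exactly one $p$-value at most $\alpha=qn/m$. The procedure therefore rejects these $n$ hypotheses. Of these, $V=\#\{j:U_j\le\alpha\}$ are true nulls. It rejects $K\le n$ further hypotheses, all of them true nulls. Thus
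$$\Gamma(T_q)=\frac{V+K}{n+K}\ge\frac Vn+\frac{K(n-V)}{2n^2},\qquad E\,\frac Vn=\alpha.$$

If some group is active, at least $n+L$ of the $p$-values are at most $\alpha+\delta=q(n+L)/m$, so $K\ge L$. Some group is active with probability at least
$$1-\exp(-\delta\lfloor n/L\rfloor)\ge1-e^{-\alpha/2}.$$
Given which groups are active, the mean of $V$ is at most $n\alpha/(1-\delta)\le n/3$. Therefore
$$\mathrm{FDR}(q)-\alpha\ge\frac L{3n}\big(1-e^{-\alpha/2}\big)\ge\frac{\alpha L}{4m}.$$

*(ii)* Let $L$ be the largest integer in $[1,m/2]$ with $L/m\le B(2L-1)$. It exists because $B(1)=1$. The model in (i) then has $\beta(k)\le B(k)$ for all $k$.

If $L<m/2$, then $B(2L+1)<(L+1)/m$, so the minimum in the statement is at most $(3L+2)/m\le5L/m$. If $L=m/2$, it is at most $2\le5L/m$. Now apply (i).

*(iii)* Let the $H_i$ be Bernoulli$(1/2)$ and the $U_i$ uniform, all independent, and put $c=q/4$. If $H_i=0$, set $p_i=U_i$. If $H_i=1$, set $p_i=0$ when $U_{i-1}>c$ and $p_i=1$ otherwise. The sequence $(H_i,p_i)$ is stationary and 1-dependent.

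By (1),
$$\mathrm{FDR}(q)=\frac qm\sum_iE\big[1_{\{H_i=0,\,p_i\le T_q\}}/T_q\big].$$
Recall the leave-one-out identity. If $\tau$ is the BH cut-off after $p_i$ is replaced by zero, then $\{p_i\le T_q\}=\{p_i\le\tau\}$, and $T_q=\tau$ on this event.

Condition on all labels, with $H_i=0$, and on all $U_j$ with $j\ne i$. If $i=m$ or $H_{i+1}=0$, then $U_i$ affects only $p_i$, and the conditional mean of the $i$th term is one. Otherwise, let $\tau_1$ and $\tau_2$ be the cut-offs with $(p_i,p_{i+1})$ replaced by $(0,1)$ and $(0,0)$. The conditional mean is then
$$\frac{\min(c,\tau_1)}{\tau_1}+\frac{(\tau_2-c)_+}{\tau_2}\ge1.$$
Since $\tau_1+q/m\le\tau_2\le q$, on the event $\tau_1>c$ it equals
$$1+c\Big(\frac1{\tau_1}-\frac1{\tau_2}\Big)\ge1+\frac1{4m}.$$

By the law of large numbers, $q\hat G(c)\to q/2>c$. Hence $P(\tau_1>c)\to1$, uniformly in $i$. Since $P(H_i=0,H_{i+1}=1)=1/4$, we obtain
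$$\mathrm{FDR}(q)\ge\alpha+\frac{q\{1-o(1)\}}{16m},$$
which is the claim. ∎

## Appendix D

### Proof of theorem 4

We use the notation of appendix A and put $\epsilon=d+b$. Implied constants depend only on $\alpha$, $\lambda$, $t_0$ and $\eta$.

Let $X=(1-\hat a)/\alpha$. It has mean $1/q$ and, by lemma 1, variance $O(\epsilon)$. Let $\kappa$ be $X$ truncated to $[(1-\eta/4)/q,\,(1+\eta/4)/q]$. Since
$$|1/\kappa-q+q^2(X-1/q)|\le C(X-1/q)^2,$$
we have $E(1/\kappa)=q+O(\epsilon)$.

Define $\kappa_i$ in the same way from $\hat G_i(\lambda)$, so that $|\kappa_i-\kappa|\le d/\{\alpha(1-\lambda)\}$. Redefine $T(u)$ and $T_i(u)$ with the line $t/q$ replaced by $\kappa t$ and $\kappa_it$, respectively. With $d'=d+d/\{\alpha(1-\lambda)\}$, relation (4) becomes
$$T(u-d')\le T_i(u)\le T(u+d').$$

Inequality (5) holds with $q$ replaced by $1/\kappa$. The inclusions in lemma 2 become
$$(T(-u),T(u)]\subset(T_i(-u-d'),T_i(u+d')]\subset(T(-u-2d'),T(u+2d')].$$
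The same calculation as in that lemma gives
$$(1-\eta/4)\phi(u)\le2q(u+b)+(1-\eta)\phi(u+2d').$$
This is again a contraction, so $\phi(2d')=O(\epsilon)$.

The cut-off $T=T(0)$ lies between $T_i(-d')$ and $T_i(d')$, and these lie between $T(-2d')$ and $T(2d')$. Replace $\kappa$ by $\kappa_i$, at a cost $O(d)$, and argue as for (6). This gives
$$E\,\frac{1_{\{H_i=0,\,p_i\le T\}}}{\kappa T}=\pi_iE(1/\kappa)+O(\epsilon+b_i).$$
Averaging over $i$,
$$E\,\frac{\Lambda_0(T)}{\kappa T}=(1-a)q+O(\epsilon).$$

It remains to compare this bounded ratio with $\Gamma(T_{\rm PI})$. Apply Chebyshev's inequality at $\lambda$, at $t_0$, and on a geometric grid of ratio $1+\eta/4$ covering $[t_1,1]$. Outside an event of probability $O(\epsilon)$,
$$\kappa=X,\qquad q\hat G(t_0)\ge(1+\eta/4)t_0,\qquad q\hat G(t)<(1-\eta/4)t\ \text{ on }[t_1,1].$$
When these three statements hold, $T_{\rm PI}=T<t_1$ and $\hat G(T)=\kappa T$. Hence $\Gamma(T_{\rm PI})=\Lambda_0(T)/(\kappa T)$. Since $(1-a)q=\alpha(1-a)/(1-a_0)$, the theorem follows. ∎
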